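# Sharp Tradeoffs Between Risk and Number of Links in Large Time-Delay Consensus Networks of Degree at Least Eight

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider noisy first-order linear consensus networks with a uniform time delay, undirected links and nonnegative gains. We ask how small the risk of large fluctuations can be when $n$ agents share at most $dn/2$ links, with topology and gains otherwise free. For every integer $d\ge 8$ we determine, as $n\to\infty$, the least mean-square deviation from the average, the least value-at-risk of the worst agent, and the leading term of the least joint value-at-risk. All three are given by the minimum of one explicit integral against the Kesten–McKay law. They are attained by $d$-regular expanders of large girth with a common gain. Conversely, every sequence of networks attaining the mean-square optimum has this local structure at all but $o(n)$ agents. The method also gives the asymptotically least effective resistance of a weighted graph with given total weight and integer average degree $d\ge5$. Finally, on any fixed topology, the joint value-at-risk is a convex function of the stabilizing gains.

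## 1. Introduction

Teams of vehicles, networks of clocks and other distributed systems reach agreement by exchanging information that is always somewhat out of date. Under persistent noise the agreement is imperfect, and an agent occasionally drifts far enough from the others to violate an operating constraint. Stronger feedback does not remove this danger, because delayed corrections overshoot. Additional links can help, but each one consumes hardware and bandwidth. A designer therefore needs to know the least risk that a given number of links allows, and which networks achieve it.

The variance of the scalar delay equation goes back to [1] and was applied to networks in [2]. Somarakis, Ghaedsharaf and Motee [3] expressed the risk of large fluctuations through the Laplacian spectrum. They found a delay-induced hard limit, attained by a complete graph, and named network design as the next problem. Topology-independent limits for cascading risk appear in [4]. Convexity of the $\mathcal H_2$ measure and algorithms for improving a given delayed network are developed in [5], and [6] studies architectures whose delay grows with the number of links. These works do not identify the optimal network for a given link budget.

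The question is delicate even without delay, where it amounts to minimizing effective resistance. Optimizing the weights of a fixed graph is then a convex problem [7], and general tradeoffs with sparsity are known [8]. However, Johnson and Walters [9] showed that near average degree three neither stars nor nearly regular graphs are optimal. Alon–Boppana bounds for irregular or weighted graphs [10, 11, 12] are close in spirit, but they concern extreme eigenvalues, whereas risk depends on the whole spectrum.

In this paper we solve the design problem for the model of [3], asymptotically in the network size, for every integer average degree $d\ge8$. Competing networks may have hubs, leaves, short cycles and arbitrarily unequal gains. We also characterize the networks that attain the mean-square optimum, and we solve the effective resistance problem for integer $d\ge5$. To our knowledge, neither optimum was known. The main tools are two inequalities for Green functions of weighted trees, in which the combinatorial degrees enter only through their average. They start from identities of Aomoto [13]. The averaging of logarithms over links in the second one is in the spirit of [10]. A last result, deduced from the Gaussian B-theorem [14], shows that reweighting a fixed topology for joint risk is a convex problem. All proofs are in the Appendix.

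## 2. Preliminaries

The vector of ones is $\mathbf 1$, and $M_n=I-\frac1n\mathbf 1\mathbf 1^T$. We write $t_+=\max\{t,0\}$. The average of a quantity $a_v$ over the $n$ nodes is $\langle a\rangle$.

*Algebraic Graph Theory:* Graphs are simple, undirected and connected, with $n\ge2$ nodes and positive link weights. The Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ and orthonormal eigenvectors $\mathbf q_k$. The total effective resistance is $\Xi_{\mathcal G}=n\sum_{k\ge2}\lambda_k^{-1}$.

A sequence of $d$-regular graphs consists of *large-girth expanders* if the girth tends to infinity and the unweighted $\lambda_2$ stays bounded away from zero. For $d\ge3$, such a sequence exists along all large $n$ with $dn$ even. Indeed, a random regular graph has girth above any fixed bound with probability bounded away from zero [15], and it has a uniform spectral gap with probability tending to one [16].

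For real $d>2$, the Kesten–McKay law [17] is the symmetric probability measure
$$\nu_d(\mathrm dx)=\frac{d\sqrt{4(d-1)-x^2}}{2\pi(d^2-x^2)}\,\mathrm dx,\qquad |x|\le2\sqrt{d-1}.$$
For integer $d$, its moments count closed walks in the $d$-regular tree. For $0\le\rho\le1$, put
$$U(\rho)=\int\frac{\nu_d(\mathrm dx)}{1-\rho x/d}-1=\frac{\rho^2}{d}+\frac{(2d-1)\rho^4}{d^3}+\cdots,\qquad Y=U+\rho U'. \tag{1}$$
The series has nonnegative coefficients. The standard formula for the Stieltjes transform of $\nu_d$ gives
$$U(d+U)=\rho^2(1+U)^2,\qquad U'=\frac{2\rho(1+U)^3}{d-(d-2)U},\qquad U(1)=u:=\frac1{d-2}. \tag{2}$$

*Probability Theory:* Let $K$ be a closed convex set with $K=-K$. We use two facts.

- Anderson's inequality [18]: the centered Gaussian measure of $K$ does not increase when the covariance increases in the semidefinite order.
- The B-theorem [14]: for diagonal $H$, the standard Gaussian measure of $e^{tH}K$ is log-concave in $t$.

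## 3. Problem Statement

The agents evolve according to
$$\mathrm d\mathbf x_t=-L\,\mathbf x_{t-\tau}\,\mathrm dt+b\,\mathrm d\mathbf w_t. \tag{3}$$
Here $\tau,b>0$, $\mathbf w$ is a standard Brownian motion, and the link weights of $L$ are the feedback gains.

**Assumption 1.** The network is stable, that is, $\tau\lambda_n<\pi/2$.

The deviation from the average, $M_n\mathbf x_t$, then converges in law to a centered Gaussian vector $\overline{\mathbf y}$. Let $\sigma_i^2$ be the variance of $\overline y_i$. For $\varepsilon\in(0,1)$, the value-at-risk of a random variable $Z$ is
$$\mathcal R_\varepsilon(Z)=\inf\{\delta:\mathbb P(Z\le\delta)\ge1-\varepsilon\}.$$
The risk of agent $i$ is $\mathcal R_\varepsilon(|\overline y_i|)=\sqrt2\,S_\varepsilon\sigma_i$, where $S_\varepsilon=\operatorname{erf}^{-1}(1-\varepsilon)$. The joint risk $\mathcal R_\varepsilon(\|\overline{\mathbf y}\|_\infty)$ is the smallest margin that all agents respect simultaneously with probability $1-\varepsilon$.

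**Definition 1.** $\mathcal L(n,d)$ is the set of Laplacians of weighted graphs with $n$ nodes and at most $dn/2$ links that satisfy Assumption 1.

Our objective is to minimize the mean variance, the largest individual risk and the joint risk over $\mathcal L(n,d)$.

## 4. The Statistics of the Output

By [1, 3], the covariance of $\overline{\mathbf y}$ is
$$\Sigma=b^2\tau\sum_{k=2}^nf(\tau\lambda_k)\,\mathbf q_k\mathbf q_k^T,\qquad f(x)=\frac{\cos x}{2x(1-\sin x)}. \tag{4}$$
The minimum of $f$ on $(0,\pi/2)$ is attained at the solution $z^+\approx0.739$ of $\cos z=z$. The value $f(z^+)\approx1.532$ gives the hard limit of [3].

Put $\theta=\pi/2$, $a_j=2\pi j-\theta$ and $a_j'=2\pi j+\theta$. Since $xf(x)=\frac12\cot\frac{\theta-x}{2}$, the partial fraction expansion of the cotangent yields
$$f(x)=\frac1{2x}+\frac1{\theta(\theta-x)}+h(x),\qquad h(x)=\sum_{j\ge1}\left[\frac1{a_j(a_j+x)}+\frac1{a_j'(a_j'-x)}\right]. \tag{5}$$
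Thus $\Sigma$ is a positive combination of resolvents of $L$. The first term is the covariance without delay, and the second diverges at the stability boundary.

For $0<D\le\pi/4$, define
$$F_d(D)=\int f\big(D(1-x/d)\big)\,\nu_d(\mathrm dx),\qquad \Phi(d)=\min_{0<D\le\pi/4}F_d(D). \tag{6}$$

**Proposition 1.** *For real $d\ge8$, the minimum in (6) is attained at a unique point $D_d$, and $0.7<D_d/(\theta-D_d)<0.9$. As $d\to\infty$,*
$$\Phi(d)=f(z^+)\Big(1+\frac{1+\sin z^+}{2d}+O(d^{-2})\Big).$$

## 5. Fundamental Limits and Tradeoffs

The first result is a hard limit that accounts for the number of links.

**Theorem 1.** *There is an absolute constant $C$ such that, for every real $d\ge8$, every $n$ and every $L\in\mathcal L(n,d)$,*
$$\langle\sigma^2\rangle\ \ge\ b^2\tau\Big(\Phi(d)-\frac{C}{\sqrt n}\Big).$$

At integer degrees this limit is asymptotically exact, and it also determines the other two measures.

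**Theorem 2.** *Fix an integer $d\ge8$ and $\varepsilon\in(0,1)$. As $n\to\infty$ with $dn$ even,*
$$\begin{aligned}
\inf_{\mathcal L(n,d)}\ \langle\sigma^2\rangle&\ \longrightarrow\ b^2\tau\,\Phi(d),\\
\inf_{\mathcal L(n,d)}\ \max_i\mathcal R_\varepsilon(|\overline y_i|)&\ \longrightarrow\ b\,S_\varepsilon\sqrt{2\tau\,\Phi(d)},\\
\inf_{\mathcal L(n,d)}\ \frac{\mathcal R_\varepsilon(\|\overline{\mathbf y}\|_\infty)}{\sqrt{\ln n}}&\ \longrightarrow\ b\sqrt{2\tau\,\Phi(d)}.
\end{aligned}$$
*Every sequence of $d$-regular large-girth expanders with the common gain $D_d/(d\tau)$ attains all three limits.*

The optimal gain does not depend on the network size. Table 1 shows that eight links per agent bring the risk to about 6% above that of the best complete graph.

| $d$ | 8 | 10 | 20 | $\infty$ |
|---|---|---|---|---|
| $D_d$ | 0.683 | 0.691 | 0.712 | 0.739 |
| $\Phi(d)$ | 1.72 | 1.68 | 1.60 | 1.53 |

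*Table 1. Rounded values from (6). They are not used in the proofs.*

The part of the argument that treats the first term of (5) also gives a limit on effective resistance, which is the connectivity measure of [3]. Assumption 1 is not needed here.

**Theorem 3.** *Let $d\ge4.1$ be real. Every weighted graph with $n$ nodes and at most $dn/2$ links satisfies*
$$\Xi_{\mathcal G}\cdot\operatorname{Tr}L\ \ge\ n^3\Big(\frac{d-1}{d-2}-\frac5{\sqrt n}\Big).$$
*For integer $d\ge5$, equally weighted $d$-regular large-girth expanders attain this bound asymptotically.*

In particular, for unit resistors and integer average degree $d\ge5$, the least average resistance between two nodes tends to $2(d-1)/(d(d-2))$.

## 6. The Topology of Optimal Networks

The local structure of the networks in Theorem 2 is also necessary for mean-square optimality.

**Theorem 4.** *Fix a real $d\ge8$. Suppose that networks in $\mathcal L(n,d)$, with $n\to\infty$, satisfy $\langle\sigma^2\rangle\to b^2\tau\Phi(d)$. Then $d$ is an integer, and:*

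1. *the gains $k_e$ satisfy $\sum_e|k_e-D_d/(d\tau)|=o(n)$;*
2. *all but $o(n)$ agents have exactly $d$ neighbors;*
3. *for each fixed $r$, only $o(n)$ agents lie on a cycle of length at most $r$.*

**Remark 1.** Delay changes the role of cycles. Closed walks of odd length increase the contribution of $1/(2x)$ in (5), but they decrease that of $1/(\theta(\theta-x))$. Among agents with large weighted degrees, the second effect can dominate. The proof shows that, for $d\ge8$, such degrees cost more than odd cycles can save.

## 7. Joint Risk on a Prescribed Topology

When the links are given, only the gains remain to be chosen. Value-at-risk is not convex in general, but in this design problem it is.

**Theorem 5.** *Let $\varepsilon\in(0,1)$, and let $C_o$ be a nonzero output matrix with $C_o\mathbf 1=0$. On the convex set of Laplacians of connected graphs satisfying Assumption 1, the function $L\mapsto\mathcal R_\varepsilon(\|C_o\overline{\mathbf y}\|_\infty)^{-2}$ is concave. In particular, the joint risk is a convex function of the gains.*

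## 8. Discussion

For integer $d\ge8$, the choice of a topology and of all its gains reduces asymptotically to the scalar minimization (6). The price of sparsity is a relative increase in variance of about $0.84/d$ for large $d$.

The degrees $3\le d\le7$ are not settled here for the delayed problem. The threshold $8$ comes from our estimate on odd cycles, and we have no evidence that it is necessary. For noninteger $d\ge8$, Theorem 4 shows that the limit of Theorem 1 is not attained, and the exact optimum remains open. Directed links, negative gains and unequal delays are outside the scope of these results.

## Appendix A. Green Functions on Covering Trees

Consider a graph with weights $w_e$, weighted adjacency matrix $W$ and weighted degrees $D_v$. Let $\Delta$ be a diagonal matrix with entries $\Delta_v>D_v$. The Neumann series gives an absolutely convergent sum over closed walks:
$$\big[(\Delta\mp W)^{-1}\big]_{vv}=\sum_{v=v_0,\dots,v_k=v}(\pm1)^k\,\frac{w_{v_0v_1}\cdots w_{v_{k-1}v_k}}{\Delta_{v_0}\cdots\Delta_{v_k}}. \tag{7}$$

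Lift $\Delta-W$ to the universal covering tree, and let $G$ be the inverse of the lifted operator on $\ell^2$. Write $g_v$ for the diagonal entry of $G$ at a lift of $v$. It is the part of (7) formed by the *tree-like* walks, namely those whose lifts are closed. All such walks have even length.

For $e=\{v,v'\}$, let $\chi_e>0$ be $w_e$ times the entry of $G$ across a lift of $e$. Put $X_v=\sum_{e\ni v}\chi_e$. Aomoto's identities [13] read
$$\Delta_vg_v=1+X_v,\qquad \chi_e(1+\chi_e)=w_e^2\,g_vg_{v'}. \tag{8}$$
The first is a diagonal entry of the equation defining $G$. For the second, note that the inverse of the $2\times2$ block of $G$ on a lift of $e$ is a Schur complement. Its off-diagonal entry is $-w_e$, because no other path in the tree joins the two endpoints. Inverting the block gives the identity.

**Lemma 1.** *Let $\Delta^-,\Delta^+$ be two such diagonal matrices, with corresponding values $g^-,g^+$. Suppose that $\omega\ge1$, that $\Delta_v^+\ge\omega\Delta_v^-$ for all $v$, and that $0\le c^+\le\omega^4c^-$. Then*
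$$\frac{c^-}{n}\operatorname{Tr}(\Delta^--W)^{-1}+\frac{c^+}{n}\operatorname{Tr}(\Delta^++W)^{-1}\ \ge\ c^-\langle g^-\rangle+c^+\langle g^+\rangle .$$

*Proof.* Expand both traces by (7). An even walk contributes nonnegatively to both. An odd closed walk has at least three steps, hence at least four diagonal factors, so its combined contribution is nonnegative. Discard the walks that are not tree-like. ∎

The next lemma treats the pole at the origin.

**Lemma 2.** *Suppose that the graph has at most $dn/2$ links. Let $0\le\gamma<1$ satisfy $(1-\gamma)(d-2)\ge2.1$, and let $\Delta_v=D_v+\eta$ with $\eta>0$. Then, for every $D_*>0$,*
$$\Big(1+\frac{4\eta}{D_*}\Big)\langle g\rangle\ \ge\ (1+u)\,\frac{2D_*-\langle D\rangle}{D_*^2}+\gamma\Big\langle\frac{(D-D_*)_+^2}{D_*^2D}\Big\rangle .$$

*Proof.* For $e=\{v,v'\}$, define
$$i=w_eg_v-\chi_e,\qquad i'=w_eg_{v'}-\chi_e,\qquad \ell_e=i+i'.$$
A column of $G$ is positive and square summable. Away from its diagonal entry, it is strictly smaller than its weighted average over neighbors. Its maximum is therefore attained only on the diagonal, so $i,i'>0$. The second identity in (8) becomes $\chi_e(1-\ell_e)=ii'$. Hence $0<\ell_e<1$.

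By the first identity in (8), the currents $i$ at a node $v$ sum to $1-\eta g_v$. Summing over nodes, first with weight $1$ and then with weight $g_v$, gives
$$\frac1n\sum_e\ell_e=1-\eta\langle g\rangle,\qquad \sum_vg_v\ \ge\ \sum_e\frac1{w_e}\Big(i^2+i'^2+\frac{\ell_e\,ii'}{1-\ell_e}\Big). \tag{9}$$
The first relation is a form of Foster's resistance identity. Put $\kappa=1-\gamma$, and write the last bracket as $\gamma(i^2+i'^2)+N_e$.

*The terms $N_e$.* For fixed $\ell_e=\ell$, the quantity $N_e$ is affine in $ii'\in[0,\ell^2/4]$. Hence
$$\sqrt{N_e}\ge\min\{\sqrt\kappa\,\ell,\ \phi(\ell)\},\qquad \phi(\ell)=\ell\sqrt{A(\ell)},\qquad A(\ell)=\frac\kappa2+\frac{\ell}{4(1-\ell)}.$$
Since $\ell A'/A\le1/(1-\ell)$, we have
$$\phi''=\frac{A'}{2\sqrt A}\Big(\frac2{1-\ell}-\frac{\ell A'}{2A}\Big)>0.$$
Let $T$ be the tangent line of $\phi$ at $2/d$, and put $A_0=A(2/d)=(\kappa+u)/2$. Then
$$T(0)<0,\qquad T(1)=\frac{\kappa+3u/2}{\sqrt{2(\kappa+u)}},\qquad 4\sqrt{A_0}\,T'=2\kappa+3u+2u^2.$$
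The inequality $T(1)<\sqrt\kappa$ is equivalent to $\kappa^2-\kappa u-\frac94u^2>0$, which holds because $\kappa\ge2.1u$. Thus $T(\ell)<\sqrt\kappa\,\ell$ on $[0,1]$, and $\sqrt{N_e}\ge T(\ell_e)$ for every link.

The link budget, the sign of $T(0)$ and (9) give
$$\frac1n\sum_eT(\ell_e)\ \ge\ \frac d2\,T(0)+T'(1-\eta\langle g\rangle)=\sqrt{A_0}-T'\eta\langle g\rangle .$$
With $\zeta=2\sqrt{A_0}/D_*$, write $N_e/w_e=2\zeta T(\ell_e)-\zeta^2w_e+r_e$, where
$$r_e=\frac{(\sqrt{N_e}-\zeta w_e)^2}{w_e}+2\zeta\big(\sqrt{N_e}-T(\ell_e)\big)\ \ge0. \tag{10}$$
Since $\frac1n\sum_ew_e=\langle D\rangle/2$, we obtain
$$\frac1n\sum_e\frac{N_e}{w_e}\ \ge\ (\kappa+u)\frac{2D_*-\langle D\rangle}{D_*^2}-\frac{(2\kappa+3u+2u^2)\,\eta\langle g\rangle}{D_*}+\frac1n\sum_er_e. \tag{11}$$

*The remaining terms.* At a node $v$, use $i^2/w_e\ge2\xi i-\xi^2w_e$ with $\xi=1/\max\{D_v,D_*\}$. This gives
$$\sum_{e\ni v}\frac{i^2}{w_e}\ \ge\ \frac{2D_*-D_v}{D_*^2}+\frac{(D_v-D_*)_+^2}{D_*^2D_v}-\frac{2\eta g_v}{D_*}.$$
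Average over $v$, multiply by $\gamma$ and add (11). Since $u\le1/2.1$, we have $2+3u+2u^2<4$, and the lemma follows from (9). ∎

For the other poles, put $\Gamma(D,\Delta)=(1+U(D/\Delta))/\Delta$. For integer $d$, this is the value of $g$ on the equally weighted $d$-regular tree.

**Lemma 3.** *Let $d\ge8$, and suppose that the graph has at most $dn/2$ links. Let $0<D_*<\Delta_*$, and suppose that $D_v<\Delta_v\le10\Delta_*$ for all $v$. Put*
$$\rho=\frac{D_*}{\Delta_*},\qquad \alpha=\frac{U'(\rho)}{\Delta_*^2},\qquad \beta=\frac{Y(\rho)}{D_*\Delta_*^2}.$$
*Then*
$$\langle g\rangle\ \ge\ \Gamma(D_*,\Delta_*)+\Big\langle\frac1\Delta-\frac1{\Delta_*}+\alpha(D-D_*)-\beta D(\Delta-\Delta_*)\Big\rangle .$$

*Proof.* Write $U=U(\rho)\le1/6$, and set
$$K=\frac{d+U}{D_*}=\frac{D_*(1+U)^2}{\Delta_*^2\,U},\qquad q=\frac{1-U}{1+U},\qquad \mu=\frac\alpha2,\qquad B(t)=\frac1t-\frac\mu K .$$
By (2), the two expressions for $K$ agree, and
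$$\mu\Big(qD_*+\frac UK\Big)=\frac U{\Delta_*},\qquad\text{equivalently}\qquad B(\Delta_*)\,U=\mu qD_*. \tag{12}$$
In particular, $\mu\Delta_*/K\le U/(qd)<1/30$. So $\mu t/K<1/2$ and $B(t)>0$ for $0<t\le10\Delta_*$.

*A global inequality.* By (8),
$$\ln g_v+\ln g_{v'}=\ln\frac{\chi_e}{w_e}+\ln\frac{1+\chi_e}{w_e}.$$
Multiply by $2w_e$ and sum over links. For the first term on the right, Jensen's inequality at each node gives $\sum_{e\ni v}w_e\ln(\chi_e/w_e)\le D_v\ln(X_v/D_v)$. For the second, use $\ln t\le\ln K+t/K-1$ and the link budget. The result is
$$\langle Z\rangle\le0,\qquad Z:=D\ln\frac{Dg^2}{KX}+D-D_*-\frac{X-U}{K}. \tag{13}$$
It therefore suffices to bound $g+\mu Z$ from below at each node.

*A pointwise inequality.* The function $\ln(1+X)$ is convex in $\ln X$. Using its tangent at $X=U$, together with $g=(1+X)/\Delta$, we get
$$\ln\frac{Dg^2}{KX}\ \ge\ \ln\frac D{D_*}+2\ln\frac{\Delta_*}{\Delta}-q\ln\frac XU .$$
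The terms of $g+\mu Z$ that now depend on $X$ are $B(\Delta)X-\mu qD\ln(X/U)$. By (12), their minimum over $X>0$ equals
$$\mu qD\Big(1+\ln\frac{B(\Delta)D_*}{B(\Delta_*)D}\Big).$$
Hence
$$g+\mu Z\ \ge\ \frac1\Delta+\mu D\Big[q+(1-q)\ln\frac D{D_*}+\psi(\Delta)\Big]+\mu(D-D_*)+\frac{\mu U}K,$$
where $\psi(t)=2\ln(\Delta_*/t)+q\ln\big(B(t)/B(\Delta_*)\big)$.

On $(0,10\Delta_*]$ we have $\psi''=(2+q)/t^2-q/(K/\mu-t)^2>0$. Also $\psi(\Delta_*)=0$, and by (12),
$$-\mu\psi'(\Delta_*)=\frac{2\mu}{\Delta_*}+\frac{U}{D_*\Delta_*^2}=\beta .$$
Replace $\psi$ by its tangent at $\Delta_*$, and use $D\ln(D/D_*)\ge D-D_*$. With (12), this gives
$$g+\mu Z\ \ge\ \frac1\Delta+\frac U{\Delta_*}+\alpha(D-D_*)-\beta D(\Delta-\Delta_*).$$
Averaging and using (13) completes the proof. ∎

## Appendix B. Proofs of Technical Results

By (4), we may replace $L$ by $\tau L$ and take $\tau=b=1$. Assumption 1 then gives $D_v\le\lambda_n<\theta$ for every node.

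**Proof of Proposition 1.** By (5), $F_d$ is strictly convex. By the symmetry of $\nu_d$,
$$F_d(D)=\frac{1+u}{2D}+\frac{\Gamma(D,\theta-D)}{\theta}+\sum_{j\ge1}\Big[\frac{\Gamma(D,a_j+D)}{a_j}+\frac{\Gamma(D,a_j'-D)}{a_j'}\Big]. \tag{14}$$
On $[0,\theta]$, each bracket in the series for $h$ is convex and nonincreasing. Since $f(x)=\frac1{2x}+\frac12+\frac x4+\cdots$, we have $h'(0)=\frac14-8/\pi^3>-0.0081$. Thus, with $\rho=D/(\theta-D)$,
$$\theta D^2F_d'(D)=\rho^2(1+Y+U')-\frac\pi4(1+u)-\delta,\qquad 0\le\delta\le0.008. \tag{15}$$
For $d\ge8$, the identities (2) imply
$$U\le\frac{\rho^2}{8-2\rho^2},\qquad U'\le\frac{2\rho(1+U)^3}{8-6U}. \tag{16}$$

At $\rho=0.7$, these give $U\le0.07$ and $U'\le0.23$. The first term of (15) is then below $0.72$, so $F_d'<0$. At $\rho=0.9$, that term is at least $0.81+3.4/d$ by (1), while the subtracted terms total at most $0.794+1.05/d$. So $F_d'>0$ there, which locates $D_d$.

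On this range of $D$, Taylor's formula gives, uniformly,
$$F_d(D)=f(D)+\frac{D^2f''(D)}{2d}+O(d^{-2}).$$
From $(\ln f)'=\sec x-1/x$ we get $(z^+)^2f''(z^+)=(1+\sin z^+)f(z^+)$. Minimizing over $D$ gives the stated expansion. ∎

The following numerical inequality will control the odd cycles.

**Lemma 4.** *Let $d\ge8$, $\omega=17/16$ and $\rho=D_d/(\theta-D_d)$. Put*
$$p=\frac{4\rho(1-\omega\rho)}{(1+\rho)^2},\qquad Q=\frac{(\rho+1/\sqrt2)^2}{\rho(1+\rho)}.$$
*Then $Q+Y(\rho)-Y(\rho)/p>0$.*

*Proof.* Let $z=1-\omega\rho>0$. On $[0.7,0.9]$, the ratio $p/z$ increases and $pQ/z=4(\rho+1/\sqrt2)^2/(1+\rho)^3$ decreases. Evaluating at the endpoints gives $p\ge0.96z$ and $pQ\ge1.5z$. So it suffices to prove
$$Y<\frac{1.5z}{1-0.96z}. \tag{17}$$

*Case $\rho\le0.78$.* By (16), $U\le0.09$ and $\rho U'\le0.212$, so $Y\le0.302$. Since $z\ge0.171$, the right side of (17) exceeds $0.306$.

*Case $\rho>0.78$.* The first two terms of (1) give
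$$\frac Yu\ \ge\ 3\rho^2\Big(1-\frac2d\Big)\Big(1+\frac{1.9}d\Big)\ \ge\ 1.69,$$
so $\pi u/4\le0.465\,Y$. The series (1) also gives $\rho U'\ge2U$, that is, $\rho U'\ge\frac23Y$. Because (15) vanishes at $D_d$,
$$Y\Big(\rho^2+\frac23\rho-0.465\Big)\le0.794-\rho^2 .$$
The bracket exceeds $0.66$. Since $\rho^2\ge1.56\rho-0.6084$, the right side is at most $1.47z-0.065$. Therefore
$$Y\le2.23z-0.098<1.5z+1.44z^2.$$
The last step holds because $1.44z^2-0.73z+0.098$ has negative discriminant. This implies (17). ∎

Let $f_\eta$ be obtained from (5) by replacing $1/(2x)$ with $1/(2(x+\eta))$.

**Lemma 5.** *There is an absolute constant $C_0$ with the following property. For each $d\ge8$ there is $c_d>0$ such that, for all $n$, all $L\in\mathcal L(n,d)$ and all $0<\eta\le1$,*
$$\frac1n\operatorname{Tr}f_\eta(L)\ \ge\ \Phi(d)+c_d\big\langle(D-D_d)^2\big\rangle-C_0\eta .$$

*Proof.* Write $D_*=D_d$, $s=D-D_*$ and $\omega=17/16$.

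*Step 1: passing to the covering tree.* Define a diagonal matrix $E$ by
$$E_v=\big(\omega(D_v+\eta)-(\theta-D_v)\big)_+,\qquad\text{and put}\qquad \Delta_v^+=\theta-D_v+E_v .$$
Let $M=\theta I-L\succ0$, so that $M+E=\Delta^++W$. Jensen's inequality gives $[(M+tE)^{-2}]_{vv}\ge(M_{vv}+tE_v)^{-2}$. Integrating the derivative of $\operatorname{Tr}(M+tE)^{-1}$ over $0\le t\le1$, we obtain
$$\frac1n\operatorname{Tr}M^{-1}\ \ge\ \frac1n\operatorname{Tr}(\Delta^++W)^{-1}+\Big\langle\frac1{\theta-D}-\frac1{\Delta^+}\Big\rangle . \tag{18}$$

Apply Lemma 1 with $\Delta^-=D+\eta$, this $\Delta^+$, $c^-=1/2$ and $c^+=1/\theta$. This is allowed because $\omega^4>4/\pi$.

For each $j\ge1$, apply Lemma 1 also to the diagonals $a_j+D$ and $a_j'-D$, with coefficients $1/a_j$ and $1/a_j'$ and with $1$ in place of $\omega$. This is allowed because $a_j'-a_j=\pi>2D_v$.

Every resolvent in $\frac1n\operatorname{Tr}f_\eta(L)$ has now been replaced by a tree average $\langle g\rangle$. We keep the last term of (18).

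*Step 2: comparing with the regular tree.* Each pole corresponds to one term of (14). Leaving aside its positive coefficient, call the tangent line of that term at $D_*$, evaluated at $\langle D\rangle$, its *tangent value*. In the notation of Lemma 3, at $(D_*,\Delta_*)$ we have
$$\partial_D\Gamma=\alpha,\qquad \partial_\Delta\Gamma=-\Delta_*^{-2}-\beta D_* .$$

For $\Delta=a\pm D$ and $\Delta_*=a\pm D_*$, Lemma 3 therefore shows that $\langle g\rangle$ exceeds the tangent value by at least
$$\Big\langle s^2\Big(\frac1{\Delta_*^2\Delta}\mp\beta\Big)\Big\rangle .$$
This is clearly nonnegative for $\Delta=a_j'-D$. For $\Delta=a_j+D$, we have $\rho\le1/7$ and $\Delta\le2\Delta_*$. By (1) and (2),
$$Y(\rho)\le\rho^2Y(1)\le\rho^2\le D_*/\Delta ,$$
so it is nonnegative in this case too.

From now on, let $\Delta_*=\theta-D_*$, and let $\rho,\beta,Y$ refer to this pole. Since $\Delta^+-\Delta_*=E-s$, Lemma 3 shows that $\langle g^+\rangle$ plus the last term of (18) exceeds the tangent value by at least
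$$\Big\langle\frac{s^2}{\Delta_*^2(\theta-D)}+\beta s^2-\beta DE\Big\rangle .$$

For the pole at the origin, use Lemma 2 with $\gamma=2/\pi$, noting that $6(1-2/\pi)>2.1$. The right side of that lemma is bounded by an absolute constant. So $\langle g^-\rangle$ exceeds its tangent value by at least
$$\frac2\pi\Big\langle\frac{s_+^2}{D_*^2D}\Big\rangle-O(\eta).$$

With their coefficients, the tangent values sum to $F_d(D_*)+F_d'(D_*)\langle s\rangle=\Phi(d)$. Put $D_c=\theta/(1+\omega)$. Then $D_c>D_*$ by Proposition 1, and $E\le(1+\omega)(D-D_c)_++\omega\eta$. Consequently,
$$\frac1n\operatorname{Tr}f_\eta(L)\ \ge\ \Phi(d)+\frac{\langle R\rangle}{\theta}-O(\eta),$$
where
$$R=\frac{s^2}{\Delta_*^2(\theta-D)}+\frac{s_+^2}{2D_*^2D}+\beta s^2-(1+\omega)\beta D(D-D_c)_+ .$$
The constant in $O(\eta)$ is absolute, by Proposition 1 and the bound $Y\le1$.

*Step 3: the remainder is positive.* If $D\le D_c$, then $R\ge s^2/\theta^3$.

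Suppose that $D>D_c$, and let $c=D_*/D_c$. Since $s=(1-c)D+c(D-D_c)$,
$$s^2\ge4c(1-c)\,D(D-D_c)=p\,(1+\omega)D(D-D_c).$$
By the Cauchy–Schwarz inequality,
$$\frac1{\Delta_*^2(\theta-D)}+\frac1{2D_*^2D}\ \ge\ \frac1\theta\Big(\frac1{\Delta_*}+\frac1{\sqrt2D_*}\Big)^2=\frac{Q}{D_*\Delta_*^2}.$$
Hence
$$R\ \ge\ \frac{s^2}{D_*\Delta_*^2}\Big(Q+Y-\frac Yp\Big),$$
and Lemma 4 completes the proof. ∎

**Proof of Theorem 1.** We have $f\ge f_\eta$ and $f_\eta(0)=(1+1/\eta)/2$. By (4),
$$\langle\sigma^2\rangle\ \ge\ \frac1n\operatorname{Tr}f_\eta(L)-\frac{1+1/\eta}{2n}.$$
Apply Lemma 5 with $\eta=n^{-1/2}$. ∎

**Proof of Theorem 2.** *Upper bounds.* Take large-girth expanders with gain $D_d/d$. Since $\lambda_n\le2D_d<\theta$, they satisfy Assumption 1, and their nonzero eigenvalues stay in a fixed compact subinterval of $(0,\theta)$.

The spectral measure of $L$ at any node has mass $1/n$ at zero. Its moments of order below the girth agree with those of $D_d(1-x/d)$ under $\nu_d$. Uniform polynomial approximation of $f$ therefore gives $\sigma_i^2\to\Phi(d)$, uniformly in $i$. A union bound gives
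$$\mathcal R_\varepsilon(\|\overline{\mathbf y}\|_\infty)\le\max_i\sigma_i\,\sqrt{2\ln(2n/\varepsilon)}.$$
This proves all three upper bounds.

*Lower bounds.* The first two follow from Theorem 1. For the third, fix a small $\eta>0$, take any $L\in\mathcal L(n,d)$, and put
$$S=(1-\eta)\,M_nf_\eta\big((1-\eta)L\big)M_n .$$
Since $xf(x)$ is increasing, $0\preceq S\preceq\Sigma$. By (5) and Lemma 5 applied to $(1-\eta)L$, there is an absolute constant $C_1\ge1$ such that, for large $n$,
$$\|S\|\le C_1/\eta,\qquad \tfrac1n\operatorname{Tr}S\ge\Phi(d)-C_1\eta .$$

It follows that at least $\eta^2n$ indices satisfy $S_{ii}\ge\Phi(d)-2C_1\eta$. Each row of $S$ has at most $C_1^2/\eta^4$ entries larger than $\eta$. We can thus greedily select at least $c_\eta n$ of these indices, with $c_\eta>0$, so that $S_{ij}\le\eta$ for any two distinct selected indices.

Let $\mathbf z\sim\mathcal N(0,S)$. Distinct selected indices satisfy $\mathbb E(z_i-z_j)^2\ge2(\Phi(d)-3C_1\eta)$. The Sudakov–Fernique comparison with independent Gaussian variables [19] gives
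$$\mathbb E\|\mathbf z\|_\infty\ge(1-o(1))\sqrt{2(\Phi(d)-3C_1\eta)\ln n}.$$
All variances are at most $C_1/\eta$. By Gaussian concentration [19], $\mathcal R_\varepsilon(\|\mathbf z\|_\infty)$ differs from this mean by a quantity bounded in $n$. Anderson's inequality gives $\mathcal R_\varepsilon(\|\overline{\mathbf y}\|_\infty)\ge\mathcal R_\varepsilon(\|\mathbf z\|_\infty)$. These estimates are uniform in $L$. Let $n\to\infty$ and then $\eta\to0$. ∎

**Proof of Theorem 3.** Discard the walks that are not tree-like in (7), and apply Lemma 2 with $\gamma=0$ and $D_*=\langle D\rangle=\frac1n\operatorname{Tr}L$. This gives
$$\frac{\Xi_{\mathcal G}}{n^2}\ \ge\ \frac1n\operatorname{Tr}(L+\eta I)^{-1}-\frac1{n\eta}\ \ge\ \frac{1+u}{D_*+4\eta}-\frac1{n\eta}.$$
Take $\eta=D_*/(2\sqrt n)$ and use $1+u<3/2$. Sharpness follows from the polynomial approximation in the preceding proof, applied to $1/x$. ∎

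**Proof of Theorem 4.** Take $\eta=n^{-1/2}$. By hypothesis, every nonnegative term discarded in the proof of Theorem 1 tends to zero. In particular,
$$\big\langle(D-D_d)^2\big\rangle\to0,\qquad \frac1n\sum_er_e\to0,$$
with $r_e$ as in (10).

The function $\min\{\sqrt\kappa\,\ell,\phi(\ell)\}-T(\ell)$ extends continuously to $[0,1]$ and vanishes only at $2/d$. By the second term of (10), $\sqrt{N_e}=\phi(2/d)+o(1)$ on all but $o(n)$ links. By the first term and the bound $w_e<\theta$,
$$w_e=\frac{\phi(2/d)}{\zeta}+o(1)=\frac{D_d}{d}+o(1)$$
on all but $o(n)$ links. The weights are bounded and there are $O(n)$ links, so statement 1 follows.

Let $d_v$ be the number of neighbors of $v$. Then
$$\frac{D_d}{d}\sum_v|d_v-d|\ \le\ \sum_v|D_v-D_d|+2\sum_e\Big|w_e-\frac{D_d}d\Big|=o(n).$$
So $d$ is an integer, and statement 2 holds.

Call a node bad if $d_v\ne d$ or if it meets a link of weight below $D_d/(2d)$. The degrees of the bad nodes sum to $o(n)$. Hence only $o(n)$ nodes are within distance $r$ of a bad node.

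If any other node lies on a cycle of length at most $r$, going twice around that cycle is an even closed walk that is not tree-like. Its weight in (7), for $\Delta=D+\eta$, is bounded below in terms of $d$ and $r$. This walk was discarded in Lemma 1, so there are only $o(n)$ such nodes. ∎

**Proof of Theorem 5.** Work on $\mathbf 1^\perp$. By (5), $\Sigma=\sum_jA_j(L)^{-1}$, where each $A_j(L)$ is positive definite and affine in $L$. For a finite sum,
$$\mathbf x^T\Big(\sum_jA_j^{-1}\Big)^{-1}\mathbf x=\min\Big\{\sum_j\mathbf x_j^TA_j\mathbf x_j\ :\ \sum_j\mathbf x_j=\mathbf x\Big\}.$$
The right side is a minimum of affine functions of $L$. Passing to the limit, the precision matrix $P(L)=\Sigma^{-1}$ is concave in the semidefinite order.

Let $K=\{\mathbf x:\|C_o\mathbf x\|_\infty\le1\}$. Let $\mathcal P$ be the set of precision matrices whose centered Gaussian measure gives $K$ mass at least $1-\varepsilon$. By Anderson's inequality, $\mathcal P$ is upward closed.

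The set $\mathcal P$ is also convex. Indeed, a linear change of variables takes any two of its elements to $I$ and a diagonal matrix $\Lambda$. The B-theorem gives $\Lambda^t\in\mathcal P$ for $0\le t\le1$, and $(1-t)I+t\Lambda\succeq\Lambda^t$.

Let $L_0,L_1$ have joint risks $r_0,r_1>0$, so that $r_0^2P(L_0)$ and $r_1^2P(L_1)$ belong to $\mathcal P$. Define $r$ by $r^{-2}=(1-t)r_0^{-2}+t\,r_1^{-2}$. Then
$$r^2\big[(1-t)P(L_0)+tP(L_1)\big]$$
is a convex combination of these two elements. By concavity of $P$ and upward closedness, $r^2P\big((1-t)L_0+tL_1\big)\in\mathcal P$. So the joint risk at $(1-t)L_0+tL_1$ is at most $r$, which is the claimed concavity. Convexity of the risk follows because $x^{-1/2}$ is convex and decreasing. ∎

## References

[1] U. Küchler and B. Mensch. Langevins stochastic differential equation extended by a time-delayed term. *Stochastics Stochastics Rep.* 40, 1992.

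[2] D. Hunt, G. Korniss and B. K. Szymanski. Network synchronization in a noisy environment with time delays: fundamental limits and trade-offs. *Phys. Rev. Lett.* 105, 2010.

[3] C. Somarakis, Y. Ghaedsharaf and N. Motee. Time-delay origins of fundamental tradeoffs between risk of large fluctuations and network connectivity. arXiv:1801.06856, 2018.

[4] G. Liu, V. Pandey, C. Somarakis and N. Motee. Incremental risk assessment for cascading failures in large-scale multi-agent systems. arXiv:2604.06024, 2026.

[5] Y. Ghaedsharaf, M. Siami, C. Somarakis and N. Motee. Performance improvement in noisy linear consensus networks with time-delay. *IEEE Trans. Automat. Control* 64, 2019.

[6] L. Ballotta, M. R. Jovanović and L. Schenato. Can decentralized control outperform centralized? The role of communication latency. *IEEE Trans. Control Netw. Syst.* 10, 2023.

[7] A. Ghosh, S. Boyd and A. Saberi. Minimizing effective resistance of a graph. *SIAM Rev.* 50, 2008.

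[8] M. Siami and N. Motee. Fundamental limits and tradeoffs on disturbance propagation in linear dynamical networks. *IEEE Trans. Automat. Control* 61, 2016.

[9] J. R. Johnson and M. Walters. Optimal resistor networks. *Mathematika*, 2024.

[10] S. Hoory. A lower bound on the spectral radius of the universal cover of a graph. *J. Combin. Theory Ser. B* 93, 2005.

[11] N. Srivastava and L. Trevisan. An Alon–Boppana type bound for weighted graphs and lowerbounds for spectral sparsification. *Proc. SODA*, 2018.

[12] A. Polyanskii and R. Sadykov. Alon–Boppana-type bounds for weighted graphs. *Electron. J. Combin.*, 2024.

[13] K. Aomoto. Point spectrum on a quasi homogeneous tree. *Pacific J. Math.* 147, 1991.

[14] D. Cordero-Erausquin, M. Fradelizi and B. Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.* 214, 2004.

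[15] B. Bollobás. A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. *European J. Combin.* 1, 1980.

[16] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.* 195, 2008.

[17] B. D. McKay. The expected eigenvalue distribution of a large regular graph. *Linear Algebra Appl.* 40, 1981.

[18] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 1955.

[19] R. J. Adler and J. E. Taylor. *Random Fields and Geometry*, Chapter 2. Springer, 2007.
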